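# Partial Least Squares, the Euclidean Error of Conjugate Gradient and the Angle to the Fisher Discriminant

Claude

*Autonomous unpublished manuscript*

## 1 Synopsis and Outline

Partial least squares regression (PLS) with one dependent variable produces the same coefficient vectors as the conjugate gradient method applied to the normal equations [12]. Faber [6] places it between two algorithms that search the same Krylov space. One is Orthomin, which minimizes the residual and gives the PLS solution. The other is Craig's method, which minimizes the Euclidean distance to the least squares solution. He also observes that, for a binary dependent variable, the PLS direction starts on the line joining the class means and moves toward the Fisher discriminant.

Coefficient errors and angles are Euclidean quantities, so they are measured in the norm that PLS does not minimize. We ask how much PLS loses to Craig's method in this norm, and how quickly it turns toward the Fisher direction.

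Let $x$ be the least squares solution of $Ax\approx b$, and let $x_k$ be the PLS solution with $k$ factors, computed in exact arithmetic. Suppose that $A^TA$ has condition number at most $\kappa>1$, and put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad T_k=\frac{q^k+q^{-k}}2 .$$

Thus $T_k$ is the Chebyshev polynomial of degree $k$ evaluated at $(\kappa+1)/(\kappa-1)$. Over all such problems, the worst relative error of the best vector in the Krylov space is $1/T_k$. Write $E_k(\kappa)$ for the worst value of $\|x-x_k\|/\|x\|$.

The textbook estimate is $E_k(\kappa)\le\sqrt\kappa/T_k$. The best estimate we know of comes from Chen and Persson [3]. They show that the Euclidean error of conjugate gradient is at most $\frac12(\kappa^{1/2}+\kappa^{-1/2})$ times that of the best Krylov vector, and that this factor is optimal for a comparison made problem by problem. Our main result is that, when worst cases are compared, the growth with $\kappa$ disappears:

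$$\frac1{T_k}\le E_k(\kappa)<\frac74\cdot\frac1{T_k}\qquad\text{for all }k\ge1,\ \kappa>1. \tag{1.1}$$

This improves on the estimate from [3] whenever $\kappa>10.2$. It gives

$$\|x-x_k\|\le\tfrac72\,q^k\|x\| ,$$

so $\frac12\sqrt\kappa\log(7/(2\varepsilon))$ steps suffice for relative error $\varepsilon$. Converting between norms puts an additional $\kappa$ inside the logarithm; see, for example, [4, Appendix E.1].

We also find the exact asymptotic loss. For each fixed $\kappa$,

$$\lim_{k\to\infty}T_kE_k(\kappa)=\Gamma(\kappa):=\min_{\sigma>0}\frac{(1+\sigma)(1+q^2\sigma)}{2\sqrt\sigma}. \tag{1.2}$$

The function $\Gamma$ increases from $1$ to $8/(3\sqrt3)=1.5396\ldots$ as $\kappa$ goes from $1$ to $\infty$. Both results hold for conjugate gradient on any symmetric positive definite system, with $x$ replaced by the initial error.

The same number $E_k$ answers the question about the Fisher discriminant. Let $\varphi_k$ be the angle between $x_k$ and the Fisher direction. If the *within-class* scatter matrix has condition number at most $\kappa$, then $\varphi_k$ never increases and

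$$\sin\varphi_{k+1}\le E_k(\kappa)\sin\varphi_1 .$$

The factor $E_k(\kappa)$ is best possible for every $k$ and $\kappa$.

Other work on PLS bounds the residual [2] or the Mahalanobis distance to the least squares solution [11], both of which are measured in the minimized norm. Euclidean errors are treated in the theory of ill-posed problems [9], which gives algebraic rates under smoothness assumptions on $x$. Our extremal vectors follow a device of Greenbaum [8], also used in [3]. Our trial polynomials adapt the classical Bernstein–Szegő construction for weighted Chebyshev problems [1].

Sections 2 and 3 set up the two methods. Section 4 finds the exact worst case for a given matrix. Section 5 proves (1.1) and (1.2), and Section 6 summarizes. An interpolation lemma is proved in Appendix A, and the Fisher discriminant is treated in Appendix B.

## 2 The Least Squares Problem and PLS

Let $A$ be a centered $n\times m$ data matrix of rank $m$. Put $C=A^TA$, and let $x\ne0$ solve $Cx=A^Tb$. Define

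$$V_0=\{0\},\qquad V_k=\operatorname{span}\{Cx,C^2x,\dots,C^kx\}.$$

The PLS solution $x_k$ minimizes $\|A\tilde x-b\|$ over $\tilde x\in V_k$ [6, Theorem 5].

Let $\Pi_k$ be the set of real polynomials $h$ of degree at most $k$ with $h(0)=1$. The error $e_k=x-x_k$ is the unique vector satisfying

$$e_k=p(C)x\ \text{ for some }p\in\Pi_k,\qquad \langle Ce_k,v\rangle=0\ \text{ for all }v\in V_k. \tag{2.1}$$

Only $C$ and $x$ appear in (2.1). Accordingly, $E_k(\kappa)$ is the supremum of $\|e_k\|/\|x\|$ over all $x\neq0$ and all symmetric positive definite $C$, of any order, with condition number at most $\kappa$.

For a set $\Lambda=\{\lambda_0<\dots<\lambda_k\}$ of positive numbers, put

$$\ell_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}.$$

These numbers have signs $(-1)^j$. By Lagrange interpolation,

$$\sum_{j=0}^k\ell_jf(\lambda_j)=f(0)\qquad\text{whenever }\deg f\le k. \tag{2.2}$$

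## 3 Craig's Method and the Loading Weights

We call the orthogonal projection $\hat x_k$ of $x$ on $V_k$ the Craig iterate. Greenbaum's theorem [8], stated for the Euclidean norm, says that if $C$ has more than $k$ distinct eigenvalues, then

$$\max_{x\neq0}\frac{\|x-\hat x_k\|}{\|x\|}=\min_{h\in\Pi_k}\ \max_{\lambda\in\operatorname{spec}C}|h(\lambda)|=\max_\Lambda\Big(\sum_j|\ell_j|\Big)^{-1}. \tag{3.1}$$

Here $\Lambda$ runs over the sets of $k+1$ distinct eigenvalues. Over all $C$ with condition number at most $\kappa$, the largest value of (3.1) is $1/T_k$. It is attained when the eigenvalues are the extreme points of the Chebyshev polynomial for $[1,\kappa]$.

To compare the two methods, let $N$ be the first index with $e_N=0$, and put

$$s_i=Ce_i,\qquad \rho_i=\langle Ce_i,e_i\rangle=\|b-Ax_i\|^2-\|b-Ax\|^2 .$$

The $\rho_i$ are nonincreasing. By (2.1), for $k\le N$ the vectors $s_0,\dots,s_{k-1}$ are an orthogonal basis of $V_k$. After normalization they are the loading weights of PLS. The next lemma restates identities of Hestenes and Stiefel [10, Section 6].

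**Lemma 1.** *For $k\le N$,*

$$x=\sum_{i<N}\rho_i\frac{s_i}{\|s_i\|^2},\qquad \hat x_k=\sum_{i<k}\rho_i\frac{s_i}{\|s_i\|^2},\qquad x_k=\sum_{i<k}(\rho_i-\rho_k)\frac{s_i}{\|s_i\|^2}.$$

*In particular, $\|e_k\|\le\|x\|$.*

*Proof.* Since $e_i-e_k\in V_{\max(i,k)}$, equation (2.1) gives

$$\langle e_k,s_i\rangle=\langle e_k,Ce_i\rangle=\rho_{\max(i,k)}=\min(\rho_i,\rho_k).$$

Expand $e_0=x$ and $e_k$ in the orthogonal basis of $V_N$. ∎

PLS uses only differences of the $\rho_i$. The Craig iterate uses the $\rho_i$ themselves, and hence the final residual sum of squares $\|b-Ax\|^2$; compare [7]. This number is zero for a consistent system, but in regression it is not known in advance. So $\hat x_k$ serves here as an ideal benchmark.

## 4 The Worst Case for a Given Matrix

Our first theorem is the counterpart of (3.1) for PLS.

**Theorem 1.** *Let $k\ge1$, and let $C$ have more than $k$ distinct eigenvalues. Then*

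$$\max_{x\ne0}\frac{\|e_k\|}{\|x\|}=\max_\Lambda\ \min_{0<\tau<\lambda_0}\Bigg(\sum_{j=0}^k|\ell_j|\,\frac{2\sqrt{\tau(\lambda_j-\tau)}}{\lambda_j}\Bigg)^{-1},$$

*where $\Lambda=\{\lambda_0<\dots<\lambda_k\}$ runs over the sets of $k+1$ distinct eigenvalues.*

We need one lemma for each direction. The first is related to the Kantorovich inequality. Its advantage is that the comparison between norms remains a function of $\lambda$, so the trial polynomial can be adapted to it.

**Lemma 2.** *Suppose that $x$ is a combination of eigenvectors with eigenvalues in a set $\Sigma$, and that $0<\tau<\min\Sigma$. Then for every $h\in\Pi_k$,*

$$\|e_k\|\le\max_{\lambda\in\Sigma}\frac{\lambda\,|h(\lambda)|}{2\sqrt{\tau(\lambda-\tau)}}\ \|x\|.$$

*Proof.* Restrict $C$ to the span of these eigenvectors, so that $C-\tau I$ is positive definite. Since $h(C)x-e_k\in V_k$, we have $\langle Ce_k,e_k\rangle=\langle e_k,Ch(C)x\rangle$. Put

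$$u=(C-\tau I)^{1/2}e_k,\qquad v=(C-\tau I)^{-1/2}Ch(C)x .$$

Then

$$\tau\|e_k\|^2=\langle Ce_k,e_k\rangle-\|u\|^2=\langle u,v\rangle-\|u\|^2\le\tfrac14\|v\|^2 .$$

Expanding $v$ in eigenvectors gives the result. ∎

For a set $\Lambda$ and a number $0<\tau<\lambda_0$, define

$$U=\sum_j\frac{|\ell_j|}{\sqrt{\lambda_j-\tau}},\qquad Q=\sum_j\frac{|\ell_j|\sqrt{\lambda_j-\tau}}{\lambda_j}. \tag{4.1}$$

**Lemma 3.** *If the points of $\Lambda$ are eigenvalues of $C$, then some combination $x$ of the corresponding eigenvectors satisfies*

$$\frac{\|e_k\|^2}{\|x\|^2}=\frac{U-Q}{\tau U^2Q}.$$

*When $U=2Q$, the right side equals $1/(4\tau Q^2)$.*

*Proof.* Give $x$ the squared coefficient $\nu_j=|\ell_j|\sqrt{\lambda_j-\tau}/\lambda_j$ on a unit eigenvector for $\lambda_j$. Then $\|x\|^2=Q$. Let $p$ be the polynomial of degree at most $k$ with

$$p(\lambda_j)=\frac{(-1)^j}{U\sqrt{\lambda_j-\tau}} .$$

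By (2.2), $p(0)=1$. Also, for $1\le i\le k$,

$$\langle Cp(C)x,C^ix\rangle=U^{-1}\sum_j\ell_j\lambda_j^i=0 .$$

So $e_k=p(C)x$ by (2.1), and

$$\|e_k\|^2=\frac1{U^2}\sum_j\frac{|\ell_j|}{\lambda_j\sqrt{\lambda_j-\tau}}=\frac{U-Q}{\tau U^2}.\qquad∎$$

*Proof of Theorem 1.* First suppose that $x$ involves only the eigenvalues in one set $\Lambda$. Let $h$ be the interpolating polynomial with

$$h(\lambda_j)=\frac{(-1)^j\sqrt{\lambda_j-\tau}}{\lambda_jQ}.$$

By (2.2), $h\in\Pi_k$. Lemma 2 then gives $\|e_k\|/\|x\|\le1/(2\sqrt\tau\,Q)$ for every $\tau\in(0,\lambda_0)$.

The ratio $U/Q$ tends to $1$ as $\tau\to0$ and to $\infty$ as $\tau\to\lambda_0$. Hence $U=2Q$ for some $\tau$, and for that $\tau$ Lemma 3 attains the bound. This proves the formula for a single set $\Lambda$.

Now take any unit vector $x$, with $e_k=p(C)x$ as in (2.1). Consider nonnegative weights $\nu_\lambda$ on the distinct eigenvalues such that

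$$\sum_\lambda\nu_\lambda=1,\qquad\sum_\lambda\nu_\lambda\lambda^{i+1}p(\lambda)=0\quad(1\le i\le k).$$

These weights form a polytope, which contains the squared norms of the eigencomponents of $x$. By (2.1), each point of the polytope describes a unit vector whose squared PLS error is $\sum\nu_\lambda p(\lambda)^2$. This linear function is largest at a vertex. There are $k+1$ equations, so a vertex has at most $k+1$ nonzero weights. The general case therefore reduces to the first. ∎

For a prescribed spectrum, the two worst cases can be far apart. Take $k=2$ and eigenvalues $1,\ \kappa-\epsilon,\ \kappa$, with $\kappa\ge2$. As $\epsilon\to0$, the weight $\ell_0$ stays bounded, while $|\ell_1|$ and $|\ell_2|$ tend to infinity. The ratio of the value in Theorem 1 to that in (3.1) then tends to $\kappa/(2\sqrt{\kappa-1})$. Thus the uniform bound of the next section depends on taking the worst case over all spectra with a given condition number.

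## 5 The Worst Case for a Given Condition Number

**Theorem 2.** *For every $k\ge1$ and $\kappa>1$,*

$$1\le T_kE_k(\kappa)<\tfrac74 .$$

The proof applies Lemma 2 to an explicit polynomial. Rescale $C$ so that its eigenvalues lie in $J=[(1-q)^2,(1+q)^2]$. Parametrize $J$ by

$$\lambda=|1-qz|^2=1+q^2-2q\cos\theta,\qquad z=e^{i\theta},\quad0\le\theta\le\pi .$$

Then $\cos j\theta$ is a polynomial of degree $j$ in $\lambda$, with value $(q^j+q^{-j})/2$ at $\lambda=0$.

Fix $r$ with $q<r<1$, and put

$$c=1-q^2,\qquad\delta=\frac rq-1,\qquad\tau=(1-qr)\Big(1-\frac qr\Big),\qquad g(z)=\frac{1-rz}{(1-qz)^2}.$$

On $J$ we have

$$\lambda-\tau=\frac qr\,|1-rz|^2>0,\qquad |g(z)|=\frac{|1-rz|}\lambda. \tag{5.1}$$

So the weight in Lemma 2 is a constant multiple of $1/|g|$. Define

$$G(r)=\frac1{2\sqrt{\tau q/r}\;g(q)} .$$

The substitution $r=q(1+\sigma)/(1+q^2\sigma)$ maps $0<\sigma<1/q$ onto $q<r<1$. Under it, $r-q=q\sigma c/(1+q^2\sigma)$ and $1-qr=c/(1+q^2\sigma)$. Therefore

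$$G(r)=\frac{rc^2}{2\sqrt{q(r-q)(1-qr)^3}}=\frac{(1+\sigma)(1+q^2\sigma)}{2\sqrt\sigma}. \tag{5.2}$$

**Lemma 4.** *Let*

$$\eta=\max_{\lambda\in J}\frac{q^k\,\big|c(1-k\delta)+\delta(1+q^2)-\delta c^2/\lambda\big|}{2|1-rz|},\qquad \beta=\frac{k\delta/c+(k+1)(1-k\delta/2)}{g(q)} .$$

*If $1+(\beta-1)q^{2k}>0$, then*

$$T_kE_k(\kappa)\le G(r)\,(1+\eta)\,\frac{1+q^{2k}}{1+(\beta-1)q^{2k}} .$$

*Proof.* The Taylor coefficients of $g$ are $g_j=(1-j\delta)q^j$. Define a polynomial of degree $k$ in $\lambda$ by

$$H(\lambda)=\tfrac12g_k+\sum_{j=0}^{k-1}g_j\cos(k-j)\theta .$$

We use the Poisson kernel and its derivative in $q$:

$$\sum_{j\in\mathbb Z}q^{|j|}z^j=\frac c\lambda,\qquad\sum_{j\in\mathbb Z}|j|\,q^{|j|}z^j=\frac{c^2}{\lambda^2}-\frac{1+q^2}\lambda .$$

They give

$$\operatorname{Re}\big(z^{-k}g(z)\big)-H(\lambda)=\frac{q^k}2\sum_{j\in\mathbb Z}(1-k\delta-|j|\delta)\,q^{|j|}z^j=\frac{q^k}{2\lambda}\Big(c(1-k\delta)+\delta(1+q^2)-\frac{\delta c^2}\lambda\Big).$$

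By (5.1), it follows that $|H|\le(1+\eta)|g|$ on $J$.

At $\lambda=0$,

$$2H(0)=q^{-k}\sum_{j<k}g_jq^j+q^k\sum_{j=0}^k(1-j\delta).$$

Since $\sum_{j\ge k}g_jq^j=q^{2k}\big(g(q)-k\delta/c\big)$, this becomes

$$2H(0)=q^{-k}g(q)\big(1+(\beta-1)q^{2k}\big).$$

Apply Lemma 2 with $h=H/H(0)$, and multiply by $T_k=(1+q^{2k})/(2q^k)$. ∎

*Proof of Theorem 2.* The lower bound follows from (3.1), because $\|e_k\|\ge\|x-\hat x_k\|$.

If $q^k\ge1/3$, then $T_k\le5/3$, and Lemma 1 gives the upper bound. So assume that $q^k<1/3$, and choose $r=2q/(1+q)$. This choice corresponds to $\sigma=1/(1+2q)$ and gives

$$\delta=1-r=\frac{1-q}{1+q}.$$

Put

$$t=k\log(1/q),\qquad y=e^{-2t}=q^{2k},\qquad v=2k\delta,\qquad D=(1+\delta)(3-\delta).$$

Since $v=2k\tanh(t/2k)$, concavity of $\tanh$ gives $2\tanh(t/2)\le v\le t$. As $e^{-t}<1/3$, we conclude that

$$1<v\le t .$$

Now substitute $q=(1-\delta)/(1+\delta)$. We obtain $c=4\delta/(1+\delta)^2$ and $g(q)=D/(4c)$, and hence

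$$G(r)=\frac8{D^{3/2}},\qquad\beta=\frac{2\Phi(v)}D,\qquad\text{where }\ \Phi(v)=v+\frac{(v+2\delta)(4-v)}{(1+\delta)^2}. \tag{5.3}$$

Note that $D-3=\delta(2-\delta)\ge\delta$.

We next bound $\eta$. Write $L=\lambda/(1-q)^2\ge1$. Then $|1-rz|^2=\delta^2\big(1+4(L-1)/(1+\delta)\big)$, so the quantity maximized in $\eta$ is

$$\frac{e^{-t}}{(1+\delta)^2}\cdot\frac{\big|1+\delta^2-v+2(1-1/L)\big|}{\sqrt{1+4(L-1)/(1+\delta)}} .$$

Where the expression inside the absolute value is negative, this quantity is at most $e^{-t}(v-1)$. Where the expression is positive, we use $v>1$ and $\sqrt{L-1}/L\le1/2$ to bound the quantity by

$$e^{-t}\,\frac{\delta^2+\frac12\sqrt{1+\delta}}{(1+\delta)^2}\le\frac{e^{-t}}2 .$$

Therefore

$$\eta\le\max\big\{(t-1)e^{-t},\ \tfrac12e^{-t}\big\},\qquad\text{and always }\ (t-1)e^{-t}\le e^{-2}. \tag{5.4}$$

*Case 1: $v\le4$.* The function $\Phi$ is concave, with $\Phi(4)=4$ and

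$$\Phi(1)=4-\frac{3\delta^2}{(1+\delta)^2}\ge4-\tfrac34\delta .$$

Hence $\Phi(v)\ge4-\frac34(D-3)$. Since $y<1/9$,

$$D\big(1+(\beta-1)y\big)=D(1-y)+2y\Phi(v)\ge3+5y+(D-3)\big(1-\tfrac52y\big)\ge3+5y .$$

Lemma 4 and (5.3) now give

$$T_kE_k\le\frac8{3\sqrt3}\,(1+\eta)\,\frac{1+y}{1+5y/3}.$$

If $e^{-t}\le2e^{-2}$, then $\eta\le e^{-2}$ by (5.4). The right side is then at most $\frac8{3\sqrt3}(1+e^{-2})<1.748$.

Otherwise $1/4<e^{-t}<1/3$, so $\eta\le1/6$ and $y>1/16$. The right side is then at most $\frac8{3\sqrt3}\cdot\frac76\cdot\frac{51}{53}<1.73$.

*Case 2: $v>4$.* Here $t>4$, so $\eta\le3e^{-4}<0.055$ and $y<0.001$. From $v+2\delta\le v(1+\delta)^2$ we get $\Phi(v)\ge-v^2\ge-t^2$. Consequently

$$(1-\beta)y\le(1+t^2)e^{-2t}\le17e^{-8}<0.006 .$$

Lemma 4 gives $T_kE_k\le1.54\cdot1.055\cdot1.001/0.994<1.64$. ∎

The leading factor $G(r)$ in Lemma 4, minimized over $r$, is in fact the exact limit.

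**Theorem 3.** *For each fixed $\kappa>1$,*

$$\lim_{k\to\infty}T_kE_k(\kappa)=\Gamma(\kappa),$$

*with $\Gamma$ as in (1.2). The function $\Gamma$ is increasing, with limit $1$ as $\kappa\to1$ and limit $8/(3\sqrt3)$ as $\kappa\to\infty$.*

The lower bound uses Lemma 3 with eigenvalues supplied by the following lemma, which is proved in Appendix A.

**Lemma 5.** *Let $\gamma$ be a real polynomial with $\gamma(0)=1$ and no zeros in $|z|\le1$. For all large $k$ there are sets $\Lambda_k$ of $k+1$ points of $J$ such that, for every continuous function $f$ on $J$,*

$$\lim_{k\to\infty}\frac1{T_k}\sum_j|\ell_j|\,f(\lambda_j)=\frac{\gamma(q)}\pi\int_0^\pi\frac{c\,f(\lambda)}{\lambda\,|\gamma(z)|}\,d\theta. \tag{5.5}$$

*Proof of Theorem 3.* The function of $\sigma$ in (5.2) increases for $\sigma\ge1$, so $\min_rG(r)=\Gamma(\kappa)$. For fixed $r$ we have $\eta=O(kq^k)$ and $\beta=O(k^2)$. Lemma 4 therefore gives

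$$\limsup_{k\to\infty}T_kE_k\le\Gamma(\kappa).$$

For the reverse inequality, choose $r\in(q,1)$ with

$$rc=2q(1-r^2). \tag{5.6}$$

Such an $r$ exists, because the left side is the smaller at $r=q$ and the larger at $r=1$.

Let $U_\gamma$ and $Q_\gamma$ denote the right side of (5.5) for $f=1/\sqrt{\lambda-\tau}$ and for $f=\sqrt{\lambda-\tau}/\lambda$, respectively. Apply Lemma 3 to the diagonal matrix with eigenvalues $\Lambda_k$. By Lemma 5,

$$\liminf_{k\to\infty}(T_kE_k)^2\ge\frac{U_\gamma-Q_\gamma}{\tau U_\gamma^2Q_\gamma}. \tag{5.7}$$

The function $g$ is analytic and has no zeros on the closed unit disc. Its Taylor polynomials converge to it uniformly there, so they are eventually admissible in Lemma 5. Passing to the limit, we see that (5.7) also holds with $\gamma=g$.

For $\gamma=g$ the integrals are Poisson integrals. By (5.1) and (5.6),

$$Q_g=g(q)\sqrt{q/r}\ \frac1\pi\int_0^\pi\frac{c\,d\theta}{|1-qz|^2}=g(q)\sqrt{q/r},$$

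$$U_g=g(q)\sqrt{r/q}\ \frac1\pi\int_0^\pi\frac{c\,d\theta}{|1-rz|^2}=g(q)\sqrt{r/q}\ \frac c{1-r^2}=2Q_g .$$

So the right side of (5.7) equals $1/(4\tau Q_g^2)=G(r)^2$, which is at least $\Gamma(\kappa)^2$. This proves the limit.

Finally, the minimum in (1.2) is continuous and increasing in $q\in[0,1]$. At $q=0$ it equals $1$, attained at $\sigma=1$. At $q=1$ it equals $8/(3\sqrt3)$, attained at $\sigma=1/3$. ∎

## 6 Summary

On an individual problem, the coefficient error of PLS can exceed that of the Craig iterate by a factor of order $\sqrt\kappa$. Over all problems with a given condition number, the two worst cases differ by less than a factor $7/4$ at every step. As the number of steps grows, their ratio tends to $\Gamma(\kappa)<8/(3\sqrt3)$. PLS achieves this without knowing either the final residual sum of squares or any bounds on the eigenvalues.

We have not determined the smallest constant that can replace $7/4$ for all $k$ and $\kappa$ simultaneously. Theorem 3 shows that it is at least $8/(3\sqrt3)$.

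## Appendix A - The interpolation weights

We prove Lemma 5. Write $\gamma(z)=\sum_l\gamma_lz^l$, and take $k>\deg\gamma$. Define

$$\Omega(\lambda)=\sin\theta\sum_l\gamma_l\sin(k-l)\theta .$$

This is a polynomial of degree $k+1$ in $\lambda$.

The polynomial $\gamma$ has a continuous logarithm on the closed disc, and this logarithm is real on $[-1,1]$. We may therefore write

$$z^k\gamma(1/z)=|\gamma(z)|\,e^{i\Theta(\theta)},\qquad\Theta(0)=0,\quad\Theta(\pi)=k\pi,\quad\Theta'=k+O(1),$$

with the last estimate uniform in $\theta$. In this notation, $\Omega=|\gamma(z)|\sin\theta\sin\Theta$.

For large $k$, the equations $\Theta(\theta_j)=j\pi$, $0\le j\le k$, define $k+1$ distinct zeros $\lambda_j$ of $\Omega$ in $J$. Let $\Lambda_k$ be this set, and put $z_j=e^{i\theta_j}$. The spacing of the $\theta_j$ is $(\pi/k)(1+O(1/k))$.

Since $d\lambda/d\theta=2q\sin\theta$,

$$|\Omega'(\lambda_j)|=\frac{|\gamma(z_j)|\,\Theta'(\theta_j)}{2q}\qquad(0<j<k).$$

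At $j=0$ and $j=k$, the value is twice this expression. Setting $z=q$ gives

$$|\Omega(0)|=\frac c{4q}\,\big|q^{-k}\gamma(q)-q^k\gamma(1/q)\big|=(1+o(1))\,\frac{c\,\gamma(q)}{2q}\,T_k .$$

Now $|\ell_j|=|\Omega(0)|/(\lambda_j|\Omega'(\lambda_j)|)$. Hence, uniformly in $j$,

$$\frac{|\ell_j|}{T_k}=(1+o(1))\,\frac{c\,\gamma(q)}{k\,\lambda_j|\gamma(z_j)|},$$

with an additional factor $1/2$ at the two endpoints. The sum in (5.5) is therefore a Riemann sum for the integral, up to an error $o(1)$. ∎

## Appendix B - The angle to the Fisher discriminant

Suppose the observations form two classes, of sizes $n_1,n_2$ and with means $\mu_1\ne\mu_2$, and let $m\ge2$. As in [6], give $b$ the value $1$ on the first class and $-n_1/n_2$ on the second. Then $A^Tb=n_1(\mu_1-\mu_2)$. The within-class scatter matrix is

$$S_W=C-\frac{n_1n_2}n(\mu_1-\mu_2)(\mu_1-\mu_2)^T ,$$

and we assume that it is nonsingular.

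The vector $S_Wx$ is a multiple of $\mu_1-\mu_2$, and $\langle x,\mu_1-\mu_2\rangle>0$. Hence $x$ is a positive multiple of the Fisher direction $S_W^{-1}(\mu_1-\mu_2)$, as is classical [5]. Let $\varphi_k$ be the angle between $x_k$ and $x$. In particular, $\varphi_1$ is the angle between the difference of the means and the Fisher direction.

Separating the classes can make the condition number of $C$ arbitrarily large while leaving $S_W$ unchanged. The following bound is unaffected by this.

**Theorem 4.** *The angles $\varphi_k$ are nonincreasing. If $S_W$ has condition number at most $\kappa$, then for every $k\ge1$,*

$$\sin\varphi_{k+1}\le E_k(\kappa)\sin\varphi_1\le\tfrac72\,q^k\sin\varphi_1 .$$

*For each $k$ and $\kappa>1$, no factor smaller than $E_k(\kappa)$ is valid for all such data sets.*

*Proof.* We begin with monotonicity. For $0\le t<\rho_0$, put

$$x(t)=\sum_{\rho_i>t}(\rho_i-t)\frac{s_i}{\|s_i\|^2},\qquad M_j(t)=\sum_{\rho_i>t}\frac{(\rho_i-t)^j}{\|s_i\|^2}.$$

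Lemma 1 gives $x_k=x(\rho_k)$ and

$$\|x\|\cos\angle(x(t),x)=\frac{M_2+tM_1}{\sqrt{M_2}} .$$

This function of $t$ is continuous. Between consecutive $\rho_i$ we have $M_2'=-2M_1$ and $M_1'=-M_0$, so its derivative is

$$\frac{t\,(M_1^2-M_0M_2)}{M_2^{3/2}} .$$

By the Cauchy–Schwarz inequality, the derivative is at most zero. Since the $\rho_k$ are nonincreasing, so are the $\varphi_k$.

For the rate, choose orthonormal coordinates whose first axis $w$ points along $\mu_1-\mu_2$, and write

$$C=\begin{pmatrix}\alpha&-u^T\\-u&B\end{pmatrix}.$$

The matrix $S_W$ differs from $C$ only in its first diagonal entry. So $B$ is a principal submatrix of $S_W$, and its condition number is at most $\kappa$. Since $Cx$ is parallel to $w$, the vector $x$ is a positive multiple of $(1,y)$, where $By=u$.

Put $K_k=\operatorname{span}\{u,Bu,\dots,B^{k-1}u\}$. Induction on $k$ shows that $V_{k+1}=\mathbb Rw\oplus K_k$. Because $\langle x_{k+1},A^Tb\rangle=\|Ax_{k+1}\|^2>0$, the vector $x_{k+1}$ is a positive multiple of $(1,y_k)$ for some $y_k\in K_k$.

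The orthogonality condition in (2.1) now says that $u-By_k$ is orthogonal to $K_k$. Thus $y_k$ is exactly the $k$-th conjugate gradient iterate for the system $By=u$. It follows that

$$\sin\varphi_{k+1}\le\frac{\|y-y_k\|}{\sqrt{1+\|y\|^2}}\le E_k(\kappa)\,\frac{\|y\|}{\sqrt{1+\|y\|^2}}=E_k(\kappa)\sin\varphi_1 .$$

Theorem 2 supplies the second inequality of the statement.

For sharpness, choose $B$ with spectrum in $[1,\kappa]$, and $y$, such that $\|y-y_k\|/\|y\|$ is as close to $E_k(\kappa)$ as we please. Since $y_k\ne y$, the space $K_k$ has dimension $k$, and so $y_k$ depends continuously on $B$. We may therefore assume that the spectrum of $B$ lies in the open interval $(1,\kappa)$. Put $u=By$ and

$$S_W=\begin{pmatrix}(1+\kappa)/2&-\epsilon u^T\\-\epsilon u&B\end{pmatrix},\qquad\mu_1=-\mu_2=w .$$

For small $\epsilon>0$, this matrix has condition number less than $\kappa$. It is the within-class scatter of the data set whose $i$-th class consists of the points $\mu_i\pm\frac12a_j$, where the $a_j$ are the columns of $S_W^{1/2}$.

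For these data, $x$ is parallel to $(1,\epsilon y)$ and $x_{k+1}$ is parallel to $(1,\epsilon y_k)$. Hence

$$\lim_{\epsilon\to0}\frac{\sin\varphi_{k+1}}{\sin\varphi_1}=\frac{\|y-y_k\|}{\|y\|},$$

and the theorem follows. ∎
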